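\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\HX}{\mathcal{H}_\mathcal{X}}
\newcommand{\HZ}{\mathcal{H}_\mathcal{Z}}
\newcommand{\kX}{k_\mathcal{X}}
\newcommand{\kZ}{k_\mathcal{Z}}
\newcommand{\BX}{B_\mathcal{X}}
\newcommand{\BZ}{B_\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\tilde{\mathcal{E}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Universal Consistency for\\Kernel Conditional Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
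\maketitle

\begin{abstract}
We give a short, self-contained proof of Park and Muandet's theorem that the regularised least-squares estimate of the conditional mean embedding is universally consistent. As in leave-one-out analysis, we add the test point to the sample. A single chain of inequalities then shows that the residuals \(a\) and \(b\) at this point, before and after it is added, satisfy \((a-b)^2\leq\kappa(a^2-b^2)\) with \(\kappa\) small. Cancelling \(a-b\) and using the symmetry of the sample proves the theorem. No integral operator, dual problem, matrix identity, bound on the gradient of the loss or concentration inequality is needed. The proof allows an unbounded output kernel and any regularisation sequence with \(\lambda_n\to0\) and \(n\lambda_n\to\infty\).
\end{abstract}

\section{Introduction}\label{Sintro}
The conditional mean embedding (CME) represents the law of a random variable \(X\) given another, \(Z\), by an element of a reproducing kernel Hilbert space (RKHS). It was introduced through covariance operators \citep{song2009}, and its usual estimate was later recognised as a vector-valued ridge regression \citep{grunewalder2012}. \citet{park2020measure} defined the CME as a Bochner conditional expectation. Their main theorem \citep[Theorem 4.4]{park2020measure} says that the ridge estimate is \textit{universally consistent}: its loss converges to the least possible value under every distribution of \((X,Z)\), even when the output RKHS is infinite-dimensional.

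The proof of that theorem is in a companion report \citep{park2020regularised} and uses integral operators. A more elementary route is offered by algorithmic stability \citep{bousquet2002,zhang2003,shalev2014}, which compares the estimate with one fitted to a slightly different sample. The work in such arguments lies in estimating how far the fit moves. This is done with a dual problem, a matrix inversion formula, or a bound on the slope of the loss.

Our contribution is a proof in which that estimate is never made. Let \(a\) be the norm of the residual at a test point, and let \(b\) be the same quantity after the point has joined the training set. Comparing the two minimisation problems gives
\[(a-b)^2\leq\kappa\,(a^2-b^2),\qquad\text{and hence}\qquad a\leq\frac{1+\kappa}{1-\kappa}\,b,\]
where \(\kappa<1\) is of order \(1/(n\lambda)\). By symmetry, \(\E[b^2]\) is an expected training loss, so it is at most the regularised loss of any fixed function. Universality then finishes the proof. This use of symmetry is classical, and we follow \citet{zhang2003} in it; the simplification is in the passage from \(b\) to \(a\). Section \ref{SScomparison} sets out what is borrowed and what is removed.

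The complete proof of consistency is in Appendix \ref{Sproofs}. Appendix \ref{Stail}, which that proof does not use, recovers the explicit tail bound of \citep[Theorem 4.5]{park2020measure}.

\section{Preliminaries}\label{Spreliminaries}
Let \(X\) and \(Z\) be random variables on \((\Omega,\mathcal{F},P)\), with values in measurable spaces \(\mathcal{X}\) and \(\mathcal{Z}\). Let \(\kX\) and \(\kZ\) be measurable positive definite kernels on these spaces. As in \citep{park2020measure}, their RKHSs \(\HX\) and \(\HZ\) are taken to be separable. Norms and inner products without a subscript are those of \(\HX\). Our standing assumptions are
\begin{equation}\label{Eassumptions}
\E[\kX(X,X)]<\infty,\qquad\sup_{z\in\mathcal{Z}}\kZ(z,z)\leq\BZ^2\quad\text{for some }\BZ>0.
\end{equation}

\subsection{Conditional mean embedding}\label{SScme}
Write \(\Phi=\kX(X,\cdot)\), so that \(\E\norm{\Phi}^2<\infty\). The CME of \(X\) given \(Z\) is the conditional expectation \(\E[\Phi\mid Z]\). It is the almost surely unique \(\sigma(Z)\)-measurable, integrable, \(\HX\)-valued random variable that has the same integral as \(\Phi\) over each event in \(\sigma(Z)\).

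Abbreviate \(L^2(\mathcal{Z},P_Z;\HX)\) to \(L^2\), with norm \(\norm{\cdot}_2\). The \textit{surrogate loss} of \(F\in L^2\) is
\[\risk(F)=\int\norm{\kX(x,\cdot)-F(z)}^2\,dP_{XZ}(x,z).\]
The following standard fact is Pythagoras' theorem; we include its proof.
\begin{lemma}\label{Lpythagoras}
There is \(F_*\in L^2\) with \(F_*(Z)=\E[\Phi\mid Z]\) almost surely, and \(\risk(F)-\risk(F_*)=\norm{F-F_*}_2^2\) for all \(F\in L^2\).
\end{lemma}
Up to a \(P_Z\)-null set, \(F_*\) is the function denoted by \(F_{P_{X|Z}}\) in \citep{park2020measure}.

\subsection{Vector-valued regression}\label{SSregression}
Let \(\G\) be the \(\HX\)-valued RKHS with kernel \(\kZ(\cdot,\cdot)\mathrm{Id}\). It is the Hilbert space of functions \(\mathcal{Z}\to\HX\) generated by the functions \(\kZ(\cdot,z)h\), with the reproducing property \(\langle F(z),h\rangle=\langle F,\kZ(\cdot,z)h\rangle_\G\). Since \(\norm{\kZ(\cdot,z)h}_\G^2=\kZ(z,z)\norm{h}^2\), the Cauchy--Schwarz inequality gives
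\begin{equation}\label{Eevaluation}
\norm{F(z)}\leq\BZ\norm{F}_\G\qquad\text{for all }F\in\G,\ z\in\mathcal{Z}.
\end{equation}
The kernel of \(\G\) is called \textit{\(\mathcal{C}_0\)-universal} if \(\G\) consists of continuous functions vanishing at infinity and is dense in \(L^2\) for every \(P_Z\) \citep[Definition 2]{carmeli2010}. Only the density will matter here.

Let \((X_i,Z_i)\), \(i=0,1,\dots,n\), be independent copies of \((X,Z)\), and put \(\Phi_i=\kX(X_i,\cdot)\). Pairs \(1,\dots,n\) are the training sample, and pair \(0\) is a test point. For \(\lambda>0\), the \textit{empirical estimate} \(\hat{F}=\hat{F}_{n,\lambda}\) is the minimiser over \(\G\) of
\begin{equation}\label{Eobjective}
J(F)=\sum_{i=1}^n\norm{\Phi_i-F(Z_i)}^2+n\lambda\norm{F}_\G^2.
\end{equation}
It is well defined by the representer theorem.
\begin{theorem}[{\citep[Theorem 4.1]{micchelli2005}}]\label{Trepresenter}
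Given \(\tau>0\) and finitely many pairs \((z_i,h_i)\in\mathcal{Z}\times\HX\), the functional \(\sum_i\norm{h_i-F(z_i)}^2+\tau\norm{F}^2_\G\) has exactly one minimiser in \(\G\). It equals \(\sum_i\kZ(\cdot,z_i)u_i\), where \(\sum_j\kZ(z_i,z_j)u_j+\tau u_i=h_i\) for each \(i\).
\end{theorem}
We use this only to know that minimisers exist, are unique and depend measurably on the data.

\section{Universal consistency}\label{Sconsistency}
Let \(G\) be the minimiser over \(\G\) of \(J(F)+\norm{\Phi_0-F(Z_0)}^2\). This is the fit to all \(n+1\) pairs, with the weight of the penalty kept at \(n\lambda\). Put
\[a=\norm{\Phi_0-\hat{F}(Z_0)},\qquad b=\norm{\Phi_0-G(Z_0)},\qquad\kappa=\frac{\BZ^2}{n\lambda}.\]
The next lemma is deterministic: it holds for every value of the data.
\begin{lemma}\label{Lresidual}
We have \((1-\kappa)a\leq(1+\kappa)b\).
\end{lemma}
Squaring and taking expectations leads to the main result.
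\begin{theorem}\label{Tconsistency}
Assume (\ref{Eassumptions}). If \(\kappa<1\), then for every \(F\in\G\),
\begin{equation}\label{Eoracle}
\E\big[\risk(\hat{F}_{n,\lambda})\big]\leq\Big(\frac{1+\kappa}{1-\kappa}\Big)^2\Big(\risk(F)+\lambda\norm{F}_\G^2\Big).
\end{equation}
If \(\G\) is dense in \(L^2\), \(\lambda_n\to0\) and \(n\lambda_n\to\infty\), then \(\E\norm{\hat{F}_{n,\lambda_n}-F_*}_2^2\to0\), and for every \(\epsilon>0\),
\begin{equation}\label{Econsistency}
P\big(\risk(\hat{F}_{n,\lambda_n})-\risk(F_*)>\epsilon\big)\to0.
\end{equation}
\end{theorem}
Theorem 4.4 of \citep{park2020measure} asserts (\ref{Econsistency}) for every \(P_{XZ}\) under three hypotheses: both kernels are bounded, \(\kZ\mathrm{Id}\) is \(\mathcal{C}_0\)-universal, and \(\lambda_n\) tends to \(0\) more slowly than \(n^{-1/2}\). Whatever \(P_{XZ}\) is, these give (\ref{Eassumptions}), density and \(n\lambda_n\to\infty\) respectively. Theorem \ref{Tconsistency} therefore contains that result in full.

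\subsection{Comparison with existing proofs}\label{SScomparison}
The original proof \citep[Section 3]{park2020regularised} follows the integral operator method, as in \citep{smale2007}. It introduces the minimiser \(F_\lambda\) of the regularised population loss, computes the adjoints of the sampling operator and of the inclusion \(\G\to L^2\), and derives resolvent formulae for \(F_\lambda\) and \(\hat{F}\). It then writes \(\hat{F}-F_\lambda\) as a random resolvent applied to a centred \(\G\)-valued average, and bounds the norm of the former and the variance of the latter. None of these steps occurs in our proof. Operator methods also give universal consistency on compact spaces in \citep{ciliberto2016}, and optimal rates under smoothness and spectral assumptions in \citep{li2022}.

The closest earlier result is the leave-one-out bound of \citet{zhang2003}, which is an inequality of the form (\ref{Eoracle}) for real outputs. The outline of our proof is his. He bounds the displacement of the fit by the dual coefficient of the omitted point, and relates that coefficient to the derivative of the loss. For least squares, one can instead use the exact leave-one-out formula \citep[Chapter 4]{wahba1990} and bound the diagonal of the smoothing matrix. This gives \(a\leq(1+\kappa)b\), a better constant than ours, though the difference has no effect on consistency. In the same spirit, \citet{mourtada2022} combine exchangeability with the Sherman--Morrison formula and operator convexity, for well-specified models with real outputs. Lemma \ref{Lresidual} replaces such computations by a comparison of objective values, in which the dimension of the output plays no part.

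Comparing objective values through strong convexity is the method of \citet{bousquet2002}. It asks for a Lipschitz loss, which the squared loss is not, and there are two established remedies. \citet{audiffren2013}, working with Hilbert space outputs, assume that the outputs are bounded and derive a uniform bound on the fits. They factor the difference of squared residuals as we do, but replace the factor \(a+b\) by a worst-case bound of order \(\lambda^{-1/2}\). Their stability constant is therefore of order \(1/(n\lambda^2)\). Alternatively, one can use the smoothness of the loss, together with a lemma bounding the gradient of a smooth non-negative function in terms of its value \citep{srebro2010}, \citep[Chapter 13]{shalev2014}. We need neither remedy, because we keep the factor \(a+b\) and solve for \(a\). What makes this possible is that the square root of the loss is Lipschitz, a property used for uniform convergence in \citep{zhou2023}.

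The weaker hypotheses of Theorem \ref{Tconsistency} are also within reach of earlier methods. The companion report \citep{park2020regularised} already allows unbounded outputs. The condition \(n\lambda_n\to\infty\) can be obtained by summing Zhang's bound over an orthonormal basis of \(\HX\), or from the argument for smooth losses. Our claim concerns the shorter proof.

\section{Rates in the well-specified case}\label{Srates}
When \(F_*\in\G\), we may take \(F=F_*\) in (\ref{Eoracle}).
\begin{corollary}\label{Crate}
If \(F_*\in\G\) and \(n\lambda\geq3\BZ^2\), then
\[\E\big[\risk(\hat{F}_{n,\lambda})\big]-\risk(F_*)\leq4\lambda\norm{F_*}_\G^2+\frac{9\BZ^2\,\risk(F_*)}{n\lambda}.\]
\end{corollary}
By Markov's inequality, \(\lambda_n\asymp n^{-1/4}\) gives the rate \(\mathcal{O}_p(n^{-1/4})\) of \citep{park2020measure}, and \(\lambda_n\asymp n^{-1/2}\) gives \(\mathcal{O}_p(n^{-1/2})\).

Theorem 4.5 of \citep{park2020measure} also states a tail bound with logarithmic dependence on the confidence level. This does not follow from a bound in expectation. For completeness, we derive it by a separate argument of a standard kind, which does use a concentration inequality.
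\begin{proposition}\label{Ptail}
Suppose that \(F_*\in\G\) and \(\sup_x\kX(x,x)\leq\BX^2\) for some \(\BX>0\). Let \(\lambda>0\), \(\delta\in(0,1)\) and \(L=\ln(4/\delta)\). With probability at least \(1-\delta\),
\[\risk(\hat{F}_{n,\lambda})-\risk(F_*)\leq\lambda\norm{F_*}_\G^2+\sqrt{\frac{8L}{n}}\left(\big(\BZ\norm{F_*}_\G+\BX\big)^2+\frac{\BX^2(\BZ+\sqrt{\lambda})^2}{\lambda}\right).\]
\end{proposition}
The bound in \citep{park2020measure} is the same, except that \(\sqrt{8L/n}\) is replaced by the larger number \(\frac{2L}{3n}\big(1+\sqrt{1+18n/L}\big)\).

\section{Conclusion}\label{Sconclusion}
We derived the universal consistency of the empirical CME from two elementary observations. Adding a point to the sample shrinks the residual at that point by a factor close to one, and in the enlarged sample all residuals have the same distribution. The resulting inequality also gives the rate \(\mathcal{O}_p(n^{-1/2})\) in the well-specified case. It takes no account of the spectrum of the kernel, so faster rates such as those of \citep{li2022} need a finer analysis.

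\appendix
\section{Proofs}\label{Sproofs}

\begin{proof}[\textbf{Proof of Lemma \ref{Lpythagoras}}]
The map \(F\mapsto F(Z)\) is a linear isometry from \(L^2\) into \(L^2(\Omega,P;\HX)\), so its range is closed. Let \(F_*(Z)\) be the orthogonal projection of \(\Phi\) onto this range. The identity is then Pythagoras' theorem. Since \(\Phi-F_*(Z)\) is orthogonal to \(\mathbf{1}_A(Z)h\) for all measurable \(A\subseteq\mathcal{Z}\) and all \(h\in\HX\), its integral over each event \(\{Z\in A\}\) vanishes. Hence \(F_*(Z)=\E[\Phi\mid Z]\) almost surely.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lresidual}}]
For \(D\in\G\), the quadratic polynomial \(t\mapsto J(\hat{F}+tD)\) is least at \(t=0\), so it has no linear term. At \(t=1\) this reads
\begin{equation}\label{Egrowth}
J(\hat{F}+D)-J(\hat{F})=\sum_{i=1}^n\norm{D(Z_i)}^2+n\lambda\norm{D}_\G^2.
\end{equation}
Therefore
\begin{alignat*}{2}
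(a-b)^2&\leq\BZ^2\norm{G-\hat{F}}_\G^2&&\text{by the triangle inequality and (\ref{Eevaluation})}\\
&\leq\kappa\big(J(G)-J(\hat{F})\big)\qquad&&\text{by (\ref{Egrowth}) with }D=G-\hat{F}\\
&\leq\kappa\,(a^2-b^2)&&\text{as }J(G)+b^2\leq J(\hat{F})+a^2\text{ by the definition of }G.
\end{alignat*}
If \(a>b\), dividing by \(a-b\) gives \(a-b\leq\kappa(a+b)\), which is the claim. If \(a\leq b\), the claim is trivial.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Tconsistency}}]
Permuting the \(n+1\) i.i.d.\ pairs leaves \(G\) unchanged, so its \(n+1\) residuals have the same distribution. Comparing \(G\) with a fixed \(F\in\G\) in the objective that \(G\) minimises, we get
\[(n+1)\E[b^2]=\E\sum_{i=0}^n\norm{\Phi_i-G(Z_i)}^2\leq\E\big[J(F)+\norm{\Phi_0-F(Z_0)}^2\big]=(n+1)\risk(F)+n\lambda\norm{F}_\G^2.\]
Thus \(\E[b^2]\leq\risk(F)+\lambda\norm{F}_\G^2\). Since \((X_0,Z_0)\) is independent of \(\hat{F}\), we have \(\E[a^2]=\E[\risk(\hat{F})]\). Lemma \ref{Lresidual} now gives (\ref{Eoracle}).

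If \(\lambda_n\to0\) and \(n\lambda_n\to\infty\), then \(\kappa\to0\), and (\ref{Eoracle}) yields \(\limsup_n\E[\risk(\hat{F}_{n,\lambda_n})]\leq\risk(F)\). Subtracting \(\risk(F_*)\) and using Lemma \ref{Lpythagoras},
\[\limsup_{n\to\infty}\E\norm{\hat{F}_{n,\lambda_n}-F_*}_2^2\leq\norm{F-F_*}_2^2\qquad\text{for every }F\in\G.\]
By density, the left-hand side is \(0\). Markov's inequality, applied to \(\norm{\hat{F}_{n,\lambda_n}-F_*}_2^2=\risk(\hat{F}_{n,\lambda_n})-\risk(F_*)\), gives (\ref{Econsistency}).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{Crate}}]
As \(\kappa\leq1/3\), we have \(\big(\frac{1+\kappa}{1-\kappa}\big)^2=1+\frac{4\kappa}{(1-\kappa)^2}\leq1+9\kappa\leq4\). Apply (\ref{Eoracle}) with \(F=F_*\).
\end{proof}

\section{The Tail Bound}\label{Stail}
Here we express the error through two empirical operators, as is usual in this subject (see, for example, \citep{smale2007,ciliberto2016}). We need Hoeffding's inequality in Hilbert space.
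\begin{theorem}[{Special case of \citep[Theorem 3.5]{pinelis1994}}]\label{Tpinelis}
Let \(V_1,\dots,V_n\) be independent centred random variables in a separable Hilbert space, each of norm at most \(c>0\) almost surely. For \(L>0\), the probability that \(\frac1n\sum_iV_i\) has norm greater than \(c\sqrt{2L/n}\) is at most \(2e^{-L}\).
\end{theorem}

\begin{proof}[\textbf{Proof of Proposition \ref{Ptail}}]
Write \(\psi(z)=\kZ(z,\cdot)\), and let \(h\otimes g\) denote the operator \(f\mapsto\langle g,f\rangle_{\HZ}h\). The map \(C\mapsto C\psi(\cdot)\) is injective on the Hilbert--Schmidt operators \(\HZ\to\HX\). It sends \(h\otimes\psi(z)\) to \(\kZ(\cdot,z)h\), and \(\langle C\psi(z),h\rangle=\langle C,h\otimes\psi(z)\rangle_\HS\). Since a kernel determines its RKHS, this map is an isometry onto \(\G\). We may therefore write \(\hat{F}-F_*=C\psi(\cdot)\), with \(\norm{C}_\HS=\norm{\hat{F}-F_*}_\G\).

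Put \(\Sigma=\E[\psi(Z)\otimes\psi(Z)]\), \(s=\sqrt{2L/n}\) and
\[\xi=\frac1n\sum_{i=1}^n\big(\Phi_i-F_*(Z_i)\big)\otimes\psi(Z_i),\qquad\Delta=\frac1n\sum_{i=1}^n\big(\Sigma-\psi(Z_i)\otimes\psi(Z_i)\big).\]
The summands of \(\xi\) are centred, by conditioning on \(Z_i\). They have norm at most \(2\BX\BZ\), because \(\norm{F_*(Z)}\leq\E[\norm{\Phi}\mid Z]\leq\BX\) almost surely. The summands of \(\Delta\) are also centred. Each is a difference of two operators that have Hilbert--Schmidt norm at most \(\BZ^2\) and non-negative inner product, so it has norm at most \(\sqrt2\BZ^2\). By Theorem \ref{Tpinelis}, with probability at least \(1-4e^{-L}=1-\delta\),
\[\norm{\xi}_\HS\leq2\BX\BZ s\qquad\text{and}\qquad\norm{\Delta}_\HS\leq\sqrt2\BZ^2s.\]
On this event, with \(u=\BZ\norm{C}_\HS\),
\begin{alignat*}{2}
\norm{\hat{F}-F_*}_2^2&=\frac1n\sum_{i=1}^n\norm{C\psi(Z_i)}^2+\langle\Delta,C^*C\rangle_\HS\\
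&\leq\lambda\norm{F_*}_\G^2+2\langle\xi,C\rangle_\HS+\langle\Delta,C^*C\rangle_\HS\qquad&&\text{by expanding }J(\hat{F})\leq J(F_*)\\
&\leq\lambda\norm{F_*}_\G^2+s\big(4\BX u+\sqrt2u^2\big)&&\text{as }\norm{C^*C}_\HS\leq\norm{C}_\HS^2.
\end{alignat*}

It remains to bound \(u\). Taking \(D=-\hat{F}\) in (\ref{Egrowth}),
\[2n\lambda\norm{\hat{F}}_\G^2=\sum_{i=1}^n\Big(\norm{\Phi_i}^2-\norm{\Phi_i-\hat{F}(Z_i)}^2-\norm{\hat{F}(Z_i)}^2\Big)\leq\frac12\sum_{i=1}^n\norm{\Phi_i}^2\leq\frac{n\BX^2}{2}.\]
Hence \(u\leq p+q/2\), where \(p=\BZ\norm{F_*}_\G\) and \(q=\BX\BZ/\sqrt\lambda\). By the Cauchy--Schwarz inequality, \(u^2\leq\frac54(p^2+q^2)\). Since \(\frac54\sqrt2<2\),
\[4\BX u+\sqrt2u^2\leq4\BX(p+q)+2(p^2+q^2)\leq2\big((p+\BX)^2+(q+\BX)^2\big).\]
As \(2s=\sqrt{8L/n}\), the proposition follows from Lemma \ref{Lpythagoras}.
\end{proof}
\end{document}
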